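# Overconfidence of Decentralized Langevin Dynamics over a Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Langevin algorithms let a network of agents sample a Bayesian posterior without pooling their data. Their accuracy is usually measured by a distance to the posterior, which does not say whether the reported uncertainty is too large or too small. We ask by how much push-sum Langevin dynamics can understate the posterior variance. For Gaussian posteriors with condition number $\kappa$, the worst-case factor is asymptotic to $\frac14\log\kappa$, up to a discretization factor that tends to one with the step size. The upper bound holds on every time-varying directed network, with no connectivity assumption, once the noise is scaled by the push-sum weights. On balanced networks this scaling changes nothing. The bound extends to strongly convex potentials as a Cramér–Rao inequality. The matching lower bound holds on the directed cycle, and logarithmic growth occurs already in dimension three. On fixed reversible networks the logarithm is absent. We also characterize the fixed networks that are never overconfident at small step sizes.

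## 1 Introduction

In decentralized sampling, each agent holds part of a data set and alternates noisy gradient steps with messages to its neighbors. Kolesov and Kungurtsev [7] extended this approach to directed, time-varying graphs by combining the Langevin algorithm with the push-sum protocol. At a positive step size such a method is biased, and the sign of the bias matters. Samples that are too spread out give cautious credible intervals. Samples that are too concentrated claim information that the data do not contain.

As an illustration, suppose that $m$ agents hold Gaussian factors with precision matrices $H_1,\dots,H_m$. The posterior covariance is then $H^{-1}$, where $H=\sum_iH_i$. If the agents never communicate, each samples its own factor, and for small steps their average has covariance $m^{-2}\sum_iH_i^{-1}\succeq H^{-1}$. If they average perfectly in every round, they run the centralized Langevin algorithm with step $\alpha/m$, whose stationary covariance is $(H-\frac{\alpha}{2m}H^2)^{-1}\succeq H^{-1}$.

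Both extremes are cautious, so one might expect the same of every network in between. We show that a single one-way link makes this false, and we determine how badly it can fail.

Formally, the target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where
$$U(x)=\sum_{i=1}^mU_i(x)$$
and only agent $i$ knows $U_i$.

**Assumption 1.1.** Each $U_i$ is $C^2$, with $\mu I\preceq\nabla^2U_i\preceq LI$ for constants $0<\mu\le L$. We write $\kappa=L/\mu$.

A *Gaussian model* is the case $U_i(x)=\frac12x^TH_ix$. Linear terms do not affect covariances, so this case covers Bayesian linear regression.

## 2 Background

### 2.1 The network structure

In round $t$, agent $j$ sends the fraction $A_{ij}(t)$ of its state to agent $i$.

**Assumption 2.1.** The matrices $A(t)$ are deterministic and column-stochastic, with positive diagonal.

The push-sum weights satisfy $Y(t+1)=A(t)Y(t)$. The vector $Y(0)$ is positive with sum $m$, and is usually $\mathbf 1$. The network is *balanced* if $Y(t)\equiv\mathbf 1$. Our main example is the *directed cycle*, given by $A_{ii}=A_{i+1,i}=\frac12$ with indices modulo $m$. It is balanced, and its weights are those prescribed in [7].

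### 2.2 Elements of spectral theory

A *fixed network* is an irreducible matrix $A(t)\equiv A$. In this case $Y(t)\to y$, where $Ay=y$ and $\sum_iy_i=m$. Equip $(\mathbb R^d)^m$ with the inner product $\langle p,q\rangle=\frac1m\sum_iy_i\,p_i^Tq_i$, and define
$$(\mathsf Ap)_j=\sum_iA_{ij}p_i,\qquad \iota u=(u,\dots,u).$$
Then $\mathsf A$ is a contraction, $\mathsf A\iota=\iota$ and $\iota^*\mathsf A=\iota^*$. Its restriction $\mathsf A_0$ to the mean-zero space $\ker\iota^*$ has spectral radius less than one, so we may set
$$\Gamma=\sum_{k\ge1}\mathsf A_0^k .$$

The network is *reversible* if $A\operatorname{diag}(y)$ is symmetric, or equivalently if $\mathsf A$ is self-adjoint. Symmetric mixing matrices are reversible. A network with a one-way link is not.

### 2.3 Previous Work

Decentralized Langevin methods on undirected graphs were analyzed in [4, 8, 14]. For example, [4] bounds the Wasserstein bias by $O(\sqrt\alpha)$, with a constant that depends on the dimension and the spectral gap. Bias-corrected methods appear in [5] and, for time-varying networks, in [1]. The directed algorithm of [7] builds on the subgradient-push method [13]. All these guarantees are two-sided, and they deteriorate as mixing slows down. We know of no earlier one-sided covariance bound that is sharp uniformly over networks.

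For decentralized SGD, [17] shows that the leading term of the stationary variance does not depend on the network, and [9] constructs confidence intervals from one agent's iterate. In Lemma 4.6 below, the direction of the links enters through the term after the leading one.

Requiring that covariance never be understated is standard in data fusion [6]. Averaging independent local draws is the idea of consensus Monte Carlo [15]. It is known that non-reciprocal couplings drive linear Langevin systems out of equilibrium [11].

Our proofs borrow several tools. Lemma 4.1 combines Cacoullos' variance bound [3], semigroup interpolation [2], and the use of $Y(t)/m$ as an absolute probability sequence [10]. Lemma 4.8 uses the Takenaka–Malmquist basis [16]. Using geometrically spaced scales to defeat a comparison for non-self-adjoint operators goes back to McIntosh [12].

### 2.4 Measuring Overconfidence

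Consider a Gaussian model and a sampler with covariance $\Sigma$. Its *overconfidence factor* is
$$\Phi(\Sigma)=\max_{u\ne0}\frac{u^TH^{-1}u}{u^T\Sigma u}.$$
Thus the worst credible interval for a linear function of the parameter is too short by the factor $\sqrt{\Phi}$. The sampler is *conservative* if $\Phi\le1$, that is, if $\Sigma\succeq H^{-1}$.

We write $|x|_K^2=x^TKx$, and $\operatorname{cond}(H)$ for the ratio of the extreme eigenvalues of $H$. Logarithms are natural.

## 3 Algorithm

For $t\ge1$, agent $i$ computes
$$
\begin{cases}
W_i(t)=\sum_jA_{ij}(t-1)X_j(t-1),\\[2pt]
Y_i(t)=\sum_jA_{ij}(t-1)Y_j(t-1),\\[2pt]
Z_i(t)=W_i(t)/Y_i(t),\\[2pt]
X_i(t)=W_i(t)-\alpha(t)\nabla U_i(Z_i(t))+\sqrt{2\alpha(t)\tau_i(t)}\,R_i(t).
\end{cases}\tag{1}
$$
The $R_i(t)$ are independent standard Gaussian vectors. The initial state is square integrable and independent of them. The outputs are the local samples $Z_i(t)$ and the average $\bar X(t)=\frac1m\sum_iX_i(t)$.

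We consider two choices of noise.

* *Plain noise*, $\tau_i(t)=1$, gives the algorithm of [7] with exact gradients.
* *Weighted noise*, $\tau_i(t)=Y_i(t)$, injects the same total variance and needs no extra communication.

The two choices coincide on balanced networks.

The effective step of agent $i$ is $\alpha(t)/Y_i(t)$. We impose on it the usual stability condition: for some $\theta\in(0,1]$,
$$0<\alpha(t)L\le\theta\,Y_i(t)\qquad\text{for all }i,t.\tag{2}$$

## 4 Theoretical Results

We first prove a bound for all networks, then turn to fixed networks, and finally show that the general bound is sharp. Assumptions 1.1 and 2.1 hold throughout. The proofs are in the Appendix.

### 4.1 A bound for every network

Fix a horizon $T\ge1$ and assume (2). Let $H$ be any symmetric matrix with
$$\sum_{i=1}^m\mathbb E\,\nabla^2U_i(Z_i(t))\preceq H\qquad(1\le t\le T).\tag{3}$$
For a Gaussian model we take the posterior precision. Let $\delta$ and $\bar Y\le m$ be the smallest and largest of the weights $Y_i(t)$ for $t\le T+1$. Put $\omega=1$ for weighted noise and $\omega=\bar Y$ for plain noise, and let $\eta_t=\alpha(t)/m$.

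The first lemma reduces the whole network to one vector sequence and one scalar sequence.

**Lemma 4.1.** Let $|u|=1$, and let $V$ be $\bar X(T)$ or $Z_j(T+1)$. There are vectors $M_t$ and numbers $N_t\ge|M_t|^2$, for $0\le t\le T$, such that $M_T=u$ and
$$\omega\operatorname{Var}(u^TV)\ge2\sum_{t=1}^T\eta_tN_t,\tag{4}$$
$$|M_t-M_{t-1}|^2_{H^{-1}}\le\min\Big\{\frac{\eta_t(N_t-N_{t-1})}{2-\theta},\ \eta_t^2\,\frac{mL}{\delta}N_t\Big\},\tag{5}$$
$$N_0\le N_T\exp\Big(-\frac{2\mu}{\bar Y}\sum_{t=1}^T\alpha(t)\Big).\tag{6}$$
Moreover, $N_T=1$ for the average and $N_T\le m/\delta$ for a local sample.

The second lemma is deterministic. It is the source of the logarithm.

**Lemma 4.2.** Let $0<a\le b$, $K\succeq aI$ and $|u|=1$. Let $M$ and $N$ be Lipschitz on $[0,\infty)$ and tend to zero, and let $\hat N$ be measurable. Suppose that $M(0)=u$ and, almost everywhere,
$$\hat N\ge N\ge|M|^2,\qquad -N'\ge2|M'|^2_{K^{-1}}.$$
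Suppose also that either (i) $N(0)=1$ and $K\preceq bI$, or (ii) $|M'|_{K^{-1}}^2\le b\hat N$. Then
$$2\int_0^\infty\hat N\ge\frac{u^TK^{-1}u}{1+\frac14\log(b/a)}.$$
In case (i) we also have $2\int_0^\infty\hat N\ge(u^TK^{-1/2}u)^2$.

Together the two lemmas give our first main result.

**Theorem 4.3.** Let $\varepsilon_T=\frac1{m\mu}\exp\big(-\frac{2\mu}{\bar Y}\sum_{t=1}^T\alpha(t)\big)$. For every unit vector $u$,
$$\omega\operatorname{Var}\big(u^T\bar X(T)\big)\ge\Big(1-\frac\theta2\Big)\max\Big\{\frac{u^TH^{-1}u}{1+\frac14\log\operatorname{cond}(H)},\ (u^TH^{-1/2}u)^2\Big\}-\varepsilon_T.\tag{7}$$
For every agent $j$,
$$\omega\operatorname{Var}\big(u^TZ_j(T+1)\big)\ge\Big(1-\frac\theta2\Big)\frac{u^TH^{-1}u}{1+\frac14\log(\kappa/\delta)}-\frac m\delta\,\varepsilon_T.\tag{8}$$

The term $\varepsilon_T$ accounts for burn-in, and it tends to zero if $\sum_t\alpha(t)=\infty$. In that case, for a Gaussian model with weighted noise,
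$$\limsup_{T\to\infty}\Phi\big(\operatorname{Cov}\bar X(T)\big)\le\frac{1+\frac14\log\operatorname{cond}(H)}{1-\theta/2}\le\frac{1+\frac14\log\kappa}{1-\theta/2}.\tag{9}$$
This bound contains neither the dimension, nor the number of agents, nor a mixing rate. By the second term in (7), no logarithm is lost along the principal axes of the posterior.

For general potentials, a stationary chain satisfies (3) with $H=\sum_i\mathbb E\nabla^2U_i(Z_i)$. Theorem 4.3 is then a network version of the Cramér–Rao inequality $\operatorname{Cov}_\pi\succeq(\mathbb E_\pi\nabla^2U)^{-1}$.

### 4.2 Fixed networks

From now on the model is Gaussian, the network is fixed, and the step $\alpha$ is constant with $\alpha L\le\theta\min_iy_i$. Define
$$\mathsf H=\bigoplus_i\frac{H_i}{y_i},\qquad \bar H=\iota^*\mathsf H\iota=\frac Hm,\qquad B=\mathsf A(I-\alpha\mathsf H).$$
Let $\Theta=I$ for weighted noise and $\Theta=\bigoplus_iy_i^{-1}I$ for plain noise.

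**Lemma 4.4.** The covariance of $\bar X(t)$ converges to the matrix $\Sigma_\alpha$ given by
$$u^T\Sigma_\alpha u=\frac{2\alpha}m\sum_{k\ge0}\langle B^k\iota u,\Theta B^k\iota u\rangle .$$

On reversible networks only the discretization factor in (9) remains.

**Theorem 4.5.** On a reversible network with weighted noise, $\Sigma_\alpha\succeq(1-\theta/2)H^{-1}$.

To decide exactly which networks are conservative, we expand in the step size. Put $F=\mathsf H\iota-\iota\bar H$ and $D=F^*\Gamma F$.

**Lemma 4.6.** As $\alpha\to0$ we have $\Sigma_\alpha=H^{-1}+\frac\alpha mC+O(\alpha^2)$, where
$$\bar HC+C\bar H=\bar H+D^T\bar H^{-1}+\bar H^{-1}D+\sum_ic_i\Big(\frac{H_i}{y_i}-\bar H\Big).\tag{10}$$
The scalars $c_i$ do not depend on the model, and they vanish for weighted noise.

**Theorem 4.7.** For a fixed network with weighted noise, the following are equivalent.

1. For every Gaussian model, $\Sigma_\alpha\succeq H^{-1}$ for all sufficiently small $\alpha$.
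2. The matrix $A\operatorname{diag}(y)$ is symmetric and positive semidefinite.

If 2 fails, there is a model with $d=3$ such that $\Phi(\Sigma_\alpha)>1$ for all sufficiently small $\alpha$, under either choice of noise. In particular, this happens whenever some link is one-way.

### 4.3 Sharpness on the directed cycle

On the cycle the two choices of noise coincide, so the results below concern the unmodified algorithm of [7]. We begin with an operator that is nearly extremal for Lemma 4.2.

**Lemma 4.8.** Let $n$ be odd and $\Delta>0$. There are $n\times n$ matrices $J$ and $S\succ0$, and vectors $f,w\in\mathbb R^n$, such that

* $J+J^T\succeq0$, $\|J\|\le1$, $\|SJ\|\le2n^{3/2}$, and $v^TSJv=|v|^2$ for all $v$;
* $Jf=J^Tf$, $f^TJf=2$, and $|f|^2\le4n^2e^{n\Delta}$;
* $f^Tw=n$, $|w|^2\le n/4$, and $w^TSw\le n(4+\Delta)/(2\Delta)$.

We realize this operator on the cycle by giving the agents rotated copies of one precision matrix.

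**Lemma 4.9.** Let $n$ be odd, $\Delta>0$, $0<\epsilon<1/7$ and $\alpha L\le1$. Suppose that $\kappa\ge32n^8\epsilon^{-5}e^{n\Delta}$ and $m\ge2/(\epsilon\alpha\mu)$. Then the directed cycle carries a Gaussian model in dimension $n+1$ with
$$\Phi(\Sigma_\alpha)\ge(1-7\epsilon)\frac{n\Delta}{4+\Delta}.$$

This gives the first part of our second main result. The second part uses a separate construction.

**Theorem 4.10.** Consider the directed cycle.

(a) There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, $\alpha L\le1$ and $m\ge2\log\kappa/(\alpha\mu)$, then some Gaussian model of dimension at most $\log^2\kappa+3$ has
$$\Phi(\Sigma_\alpha)\ge\tfrac14\log\kappa-6\log\log\kappa .$$

(b) There is an absolute constant $c>0$ with the following property. Fix $\alpha L=\theta\in(0,1]$. For every sufficiently large $\kappa$, there are a cycle length $m$ and a Gaussian model with $d=3$ such that $\Phi(\Sigma_\alpha)\ge c\log\kappa$.

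Part (a) holds for arbitrarily small $\alpha L$, so the constant $\frac14$ in (7) and (9) cannot be lowered. The same is true in (8): one final round on the complete graph gives $Z_j(T+1)=\bar X(T)$ and keeps $\delta=1$.

## 5 Numerical Examples

The values in this section come from the formulas above. No simulation is involved.

### 5.1 Bayesian Linear Regression on a Triangle

Take the cycle $1\to2\to3\to1$ and
$$H_1=\begin{pmatrix}175&4\\4&1\end{pmatrix},\qquad H_2=\begin{pmatrix}25&4\\4&1\end{pmatrix},\qquad H_3=\begin{pmatrix}100&-8\\-8&1\end{pmatrix}.$$
Here $\bar H=\operatorname{diag}(100,1)$ and $(\Gamma p)_j=\frac13(p_{j+1}-p_{j-1})$. Hence $D$ is skew with $D_{12}=200$, and (10) gives $C_{11}=C_{22}=\frac12$ and $C_{12}=-\frac{198}{101}$.

The sum of the two regression coefficients has posterior variance $\frac{101}{300}$. The sampler reports
$$\tfrac{101}{300}-\tfrac{295}{303}\alpha+O(\alpha^2).$$
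Reversing the links changes the sign of $D$, and the correction becomes $+\frac{497}{303}\alpha$. The direction of communication alone decides whether this interval is too short or too long.

### 5.2 Plain Noise on an Unbalanced Network

Let $d=1$, $H_i=\sqrt{y_i}$ and $A=(1-\epsilon)I+\epsilon\,y\mathbf 1^T/m$, where $y$ is any positive vector with sum $m$. Use plain noise, and let $\epsilon\to0$ and then $\alpha\to0$. Lemma 4.4 gives $\Sigma_\alpha\to m^{-2}\sum_i\sqrt{y_i}$, so that
$$\Phi(\Sigma_\alpha)\to\Big(\frac m{\sum_i\sqrt{y_i}}\Big)^2 .$$
This approaches $m$ as $y\to(m,0,\dots,0)$, although $\operatorname{cond}(H)=1$. The factor $\omega$ in (7) is therefore necessary. With weighted noise, the same model has $\Phi\le(1-\theta/2)^{-1}$.

## 6 Conclusion

One-way communication can make decentralized Langevin dynamics overconfident by an unbounded factor. With weighted noise, this factor grows only like $\frac14\log\kappa$, whatever the network. For a Gaussian posterior of condition number $10^6$ and small $\theta$, intervals computed from $\bar X$ after burn-in are too short by a factor of at most about $2.1$.

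The logarithm is absent for $d=1$ and present for $d=3$. We have not determined the worst case for $d=2$. It would also be useful to know whether gradient-tracking samplers satisfy a similar bound.

## References

[1] W. U. Bajwa, M. Gürbüzbalaban, M. A. Kutbay, L. Zhu and M. Zulqarnain. DIGing–SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.

[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10, 1982.

[4] M. Gürbüzbalaban, X. Gao, Y. Hu and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. *J. Mach. Learn. Res.* 22, 2021.

[5] M. Gürbüzbalaban, M. R. Islam, X. Wang and L. Zhu. Generalized EXTRA stochastic gradient Langevin dynamics. Preprint, 2024.

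[6] S. J. Julier and J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. *Proc. American Control Conference*, 1997.

[7] A. Kolesov and V. Kungurtsev. Decentralized Langevin dynamics over a directed graph. arXiv:2103.05444, 2021.

[8] V. Kungurtsev. Decentralized Langevin dynamics. arXiv:2001.00665, 2020.

[9] X. Li, Q. Lei and W. B. Wu. Beyond Gaussian calibration: Local inference in decentralized SGD. arXiv:2611.28370, 2026.

[10] Y. Lin and J. Liu. An analysis tool for push-sum based distributed optimization. arXiv:2304.09443, 2023.

[11] S. A. M. Loos and S. H. L. Klapp. Irreversibility, heat and information flows induced by non-reciprocal interactions. *New J. Phys.* 22, 2020.

[12] A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.* 32, 1972.

[13] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automat. Control* 60, 2015.

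[14] A. Parayil, H. Bai, J. George and P. Gurram. A decentralized approach to Bayesian learning. arXiv:2007.06799, 2020.

[15] S. L. Scott et al. Bayes and big data: The consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.* 11, 2016.

[16] S. Takenaka. On the orthogonal functions and a new formula of interpolation. *Japan. J. Math.* 2, 1925.

[17] L. Versini, P. Mangold and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

## 7 Appendix: Proofs of Theoretical Results

### Proof of Lemma 4.1

Let $\mathcal F_t$ be generated by $X(0)$ and the noise up to time $t$. Define
$$\psi_t(x)=\mathbb E[u^TV\mid X(t)=x].$$
By backward induction, $\psi_t$ is $C^1$ with bounded gradient. Set
$$P_i(t)=m\nabla_{x_i}\psi_t(X(t)),\qquad p_i(t)=\mathbb E[P_i(t)\mid\mathcal F_{t-1}],\qquad p_i(0)=P_i(0),$$
$$M_t=\frac1m\sum_iY_i(t)\,\mathbb Ep_i(t),\qquad N_t=\frac1m\sum_iY_i(t)\,\mathbb E|p_i(t)|^2 .$$
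Jensen's inequality gives $N_t\ge|M_t|^2$. For the average, $p_i(T)=u$. For agent $j$, $p_i(T)=mA_{ji}(T)u/Y_j(T+1)$. In both cases $M_T=u$, and the claims about $N_T$ follow, using $A_{ji}^2\le A_{ji}$.

Given $\mathcal F_{t-1}$, the coordinates of the vectors $R_i(t)$ are centered and orthonormal. Bessel's inequality and Gaussian integration by parts give
$$\operatorname{Var}\big(\psi_t(X(t))\mid\mathcal F_{t-1}\big)\ge\sum_i\big|\mathbb E[\psi_t(X(t))R_i(t)\mid\mathcal F_{t-1}]\big|^2=\frac{2\alpha(t)}{m^2}\sum_i\tau_i(t)|p_i(t)|^2 .$$
The process $\psi_t(X(t))$ is a martingale, and $\omega\tau_i\ge Y_i$. Taking expectations and summing over $t$ proves (4).

Write $H_{i,t}=\nabla^2U_i(Z_i(t))$, which is $\mathcal F_{t-1}$-measurable. The chain rule in (1) gives
$$P_j(t-1)=\sum_iA_{ij}(t-1)\,r_i,\qquad r_i=\Big(I-\frac{\alpha(t)H_{i,t}}{Y_i(t)}\Big)p_i(t).\tag{11}$$
The columns of $A(t-1)$ sum to one, and $A(t-1)Y(t-1)=Y(t)$. Hence, by Jensen's inequality,
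$$M_t-M_{t-1}=\eta_t\sum_i\mathbb E[H_{i,t}p_i(t)],\qquad N_{t-1}\le\frac1m\sum_iY_i(t)\,\mathbb E|r_i|^2 .$$
Since $|r_i|\le(1-\alpha(t)\mu/\bar Y)|p_i(t)|$, the second relation proves (6).

Finally, put $\mathcal E_t=\sum_i\mathbb E|p_i(t)|^2_{H_{i,t}}$. Expanding $|r_i|^2$ and using (2) gives $N_t-N_{t-1}\ge(2-\theta)\eta_t\mathcal E_t$. Also $\mathcal E_t\le(mL/\delta)N_t$. By Cauchy–Schwarz and (3),
$$\big(x^T(M_t-M_{t-1})\big)^2\le\eta_t^2\,|x|_H^2\,\mathcal E_t\qquad\text{for all }x.$$
Thus $|M_t-M_{t-1}|^2_{H^{-1}}\le\eta_t^2\mathcal E_t$, and (5) follows. ∎

### Proof of Lemma 4.2

Replacing $K$ by $K/b$ and rescaling time, we may assume $b=1$. Put $\rho=1/a$ and $\ell=\frac14\log\rho$.

Let $Q(s)$ be a symmetric matrix and $\varphi(s)\ge0$ a scalar, both bounded and Lipschitz, with $0\le\varphi'\le2$. The function $\mathcal V=M^TQM-\varphi N$ satisfies
$$\mathcal V'+2\hat N\ge M^TQ'M+2M^TQM'+2\varphi|M'|^2_{K^{-1}}+(2-\varphi')\hat N.\tag{12}$$
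If the right side is nonnegative almost everywhere, then $2\int\hat N\ge\mathcal V(0)$. Completing the square in $M'$ shows that it is nonnegative wherever
$$Q'+(2-\varphi')I\succeq\frac{QKQ}{2\varphi}.\tag{13}$$

*Late times.* From a time $s_0$ onward, take
$$\varphi=\min\{1+2(s-s_0),\rho\},\qquad r=\tfrac12+\tfrac14\log(\rho/\varphi),\qquad Q=K^{-1}/r .$$
While $\varphi$ increases, (13) is an equality. Afterwards it reads $2I\succeq2K^{-1}/\rho$, which holds. It remains to choose the weights on $[0,s_0]$, ending at $\varphi=1$ and $Q=K^{-1}/(\ell+\frac12)$.

*Case (i).* Take $s_0=1$, $\varphi=1$ and
$$r=1+\ell-\frac s2,\qquad x=\frac2{2-s},\qquad Q=\frac{K^{-1}}r+(2-x)I .$$
We have $x'=x^2/2$, $1/r\le x\le2$ and $K\preceq I$. The terms in $K^{-1}$ cancel in (13), and the difference of its two sides is at least
$$\Big(2-\frac{x^2}2-x(2-x)-\frac{(2-x)^2}2\Big)I=0 .$$
Since $N(0)=1$, we get $\mathcal V(0)=u^TK^{-1}u/(1+\ell)$.

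*Case (ii).* Take $s_0=\log2$, $\varphi=e^s-1$, $r=\ell+e^{-s}$ and $Q=K^{-1}/r$. Since $\hat N\ge|M'|^2_{K^{-1}}$ and $2\varphi+2-\varphi'=e^s$, the right side of (12) is at least
$$\big|e^{-s/2}M/r+e^{s/2}M'\big|^2_{K^{-1}}\ge0 .$$
Again $\mathcal V(0)=u^TK^{-1}u/(1+\ell)$.

For the last claim, put $q=u^TK^{-1/2}u$ and use the constant weights $\varphi=q^2$ and $Q=2qK^{-1/2}$. Then (13) is an equality and $\mathcal V(0)=q^2$. ∎

### Proof of Theorem 4.3

Let $K=H/(1-\theta/2)$, and note that $K\succeq H\succeq m\mu I$. For the average, let $a$ and $b$ be the extreme eigenvalues of $K$. For a local sample, let $a=m\mu$ and $b=mL/\delta$.

Lay out consecutive intervals of lengths $\eta_T,\dots,\eta_1$, starting at zero. On the interval with index $t$, interpolate $(M,N)$ linearly from $(M_t,N_t)$ to $(M_{t-1},N_{t-1})$, and set $\hat N=N_t$. At distance $s$ beyond the last interval, set $M=e^{-as}M_0$ and $\hat N=N=e^{-2as}N_0$.

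The hypotheses of Lemma 4.2 hold, in case (i) for the average and case (ii) for a local sample. On the intervals they follow from (5) and the convexity of $|\cdot|^2$. Beyond them they follow from $|M'|^2_{K^{-1}}\le aN$. By (4) and (6),
$$2\int_0^\infty\hat N=2\sum_t\eta_tN_t+\frac{N_0}a\le\omega\operatorname{Var}(u^TV)+N_T\,\varepsilon_T .$$
Lemma 4.2 now gives (7) and (8). ∎

### Proof of Lemma 4.4

First let $Y(0)=y$. In the proof of Lemma 4.1, each $\psi_t$ is now linear, so Bessel's inequality is an equality. Equation (11) gives $P(T-k)=B^k\iota u$. Since $\|B\|\le1-\alpha\mu/\max_iy_i<1$, the contribution of $X(0)$ vanishes as $T\to\infty$, and the formula follows.

For other $Y(0)$, the covariance of $X(t)$ obeys an affine recursion whose coefficients converge to those of this strictly contractive one. It therefore has the same limit. ∎

### Proof of Theorem 4.5

By continuity in $\alpha$ we may assume $\theta<1$. Put $W=I-\alpha\mathsf H$, so that $0\prec W\prec I$. Let $v_k=B^k\iota u$ and $s_k=\langle v_0,v_k\rangle$.

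Since $\mathsf A$ is self-adjoint and fixes $v_0$, we have $\langle v_j,Wv_k\rangle=s_{j+k+1}$. Therefore
$$\|v_k\|^2\ge s_{2k+1},\qquad \tfrac12\big(\|v_k\|^2+\|v_{k+1}\|^2\big)\ge s_{2k+2}.$$
Summing over $k\ge0$ gives
$$2\sum_k\|v_k\|^2\ge\tfrac12|u|^2+\sum_{k\ge1}s_k=\tfrac12|u|^2+\langle v_0,(W^{-1}-\mathsf A)^{-1}v_0\rangle .$$

Now use $\mathsf A\succeq2\iota\iota^*-I$, and put $Q=\iota^*(W^{-1}+I)^{-1}\iota$. By the Woodbury identity, the right side is at least
$$u^T\big[\tfrac12I+(Q^{-1}-2I)^{-1}\big]u=\tfrac12u^T(I-2Q)^{-1}u .$$
Finally,
$$0\prec I-2Q=\iota^*(I-W)(I+W)^{-1}\iota\preceq\frac{\alpha\bar H}{2-\theta}.$$
The claim follows from Lemma 4.4. ∎

### Proof of Lemma 4.6

Let $S=2\alpha\sum_k(B^*)^k\Theta B^k$. Then $S=B^*SB+2\alpha\Theta$, and $S=O(1)$ as $\alpha\to0$. Split the space into constants (index 0) and mean-zero vectors (index 1). We have $m\Sigma_\alpha=S_{00}$, $\Theta_{00}=I$ and
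$$B=\begin{pmatrix}I-\alpha\bar H&-\alpha F^*\\-\alpha\mathsf A_0F&\mathsf A_0+O(\alpha)\end{pmatrix}.$$

The equation for $S$ gives $S_{11}=\mathsf A_0^*S_{11}\mathsf A_0+O(\alpha)$ and $S_{10}=\mathsf A_0^*S_{10}+O(\alpha)$. Both blocks are therefore $O(\alpha)$. Substituting this back, we obtain
$$(I-\mathsf A_0^*)S_{10}=\alpha(2\Theta_{10}-FS_{00})+O(\alpha^2),$$
and hence $\mathsf A_0^*S_{10}=\alpha\Gamma^*(2\Theta_{10}-FS_{00})+O(\alpha^2)$.

With $E=\Theta_{10}^*\Gamma F$, the $(0,0)$ block of the equation becomes
$$\bar HS_{00}+S_{00}\bar H=2I+\alpha\big(\bar HS_{00}\bar H+D^TS_{00}+S_{00}D-2E-2E^T\big)+O(\alpha^2).$$
Thus $S_{00}=\bar H^{-1}+O(\alpha)$, and one more substitution gives the expansion.

The operators $\Theta$ and $\Gamma$ act only on the agent index. So $E$ is a linear combination of the matrices $H_i/y_i-\bar H$, with coefficients that do not depend on the model. For weighted noise, $\Theta_{10}=0$. ∎

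### Proof of Theorem 4.7

Condition 2 says that $\mathsf A_0$ is self-adjoint and positive semidefinite. Since $\mathsf A_0=\Gamma(I+\Gamma)^{-1}$, this is equivalent to the same property of $\Gamma$.

If 2 holds, then $D=D^T\succeq0$. The solution of (10) is $C=\frac12I+\bar H^{-1}D\bar H^{-1}\succ0$, which proves 1.

Suppose that 2 fails. For mean-zero scalar functions $g_1,g_2$ on the agents, put $g=g_1+g_2$ and
$$q=\langle g_1,\Gamma g_1\rangle+\langle g_2,\Gamma g_2\rangle+2\langle g_2,\Gamma g_1\rangle=\langle g,\Gamma g\rangle+\langle g_2,(\Gamma-\Gamma^*)g\rangle .$$
The functions $g$ and $g_2$ can be chosen independently, so we can arrange $q<0$. Define
$$H_i=y_i\begin{pmatrix}h_1&0&g_1(i)\\0&h_2&g_2(i)\\g_1(i)&g_2(i)&h_3\end{pmatrix},\qquad h_1=\epsilon,\quad h_2=\epsilon^2,$$
with $h_3$ so large that every $H_i\succ0$.

Then $\bar H=\operatorname{diag}(h_1,h_2,h_3)$. For $j,k\le2$ we have $D_{jk}=\langle g_j,\Gamma g_k\rangle$, and the $(j,k)$ entry of the last sum in (10) is zero. For $u=(h_1,h_2,0)$, equation (10) gives
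$$u^TCu=\frac{h_1^2+h_2^2}2+D_{11}+D_{22}+2\,\frac{h_1D_{21}+h_2D_{12}}{h_1+h_2}.$$
This tends to $q$ as $\epsilon\to0$. Fix $\epsilon$ with $u^TCu<0$ and apply Lemma 4.6. ∎

### Proof of Lemma 4.8

Let $\lambda_k=e^{-k\Delta}/(2n)$ for $1\le k\le n$. Identify $\mathbb R^n$ isometrically with the span of the functions $e^{-\lambda_ks}$ in $L^2(0,\infty)$. On this space define
$$Jv=-v',\qquad\langle v_1,Sv_2\rangle=2\int s\,v_1v_2,\qquad\langle f,v\rangle=\int v,\qquad w=\sum_k\lambda_ke^{-\lambda_ks}.$$
Integration by parts gives $\langle v,SJv\rangle=\|v\|^2$ and
$$\langle v_1,Jv_2\rangle+\langle Jv_1,v_2\rangle=v_1(0)v_2(0).\tag{14}$$
In particular, $J+J^T\succeq0$.

Let $\phi_k$ be the function with Laplace transform
$$\hat\phi_k(z)=\frac{\sqrt{2\lambda_k}}{z+\lambda_k}\prod_{j<k}\frac{z-\lambda_j}{z+\lambda_j}.$$
It lies in the span of the first $k$ exponentials and is orthogonal to the first $k-1$. It has norm one by Plancherel's theorem. So the $\phi_k$ form an orthonormal basis, with
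$$\phi_k(0)=\sqrt{2\lambda_k},\qquad\int\phi_k=(-1)^{k-1}\sqrt{2/\lambda_k}.$$

*The operator bounds.* In this basis $J$ is triangular. By (14), $|J_{jk}|\le2\sqrt{\lambda_j\lambda_k}$, so $\|J\|\le2\sum_k\lambda_k\le1$. The Laplace transform of $-s\phi_k'(s)$ is
$$(z\hat\phi_k)'=\hat\phi_k\cdot\Big(\frac{\lambda_k}{z+\lambda_k}+\sum_{j<k}\frac{2\lambda_jz}{z^2-\lambda_j^2}\Big).$$
Each term in the bracket has modulus at most one on the imaginary axis. Hence $\|s\phi_k'\|\le k$. It follows that $\|sv'\|\le n^{3/2}\|v\|$, and so $\|SJ\|\le2n^{3/2}$.

*The vector $f$.* We have $f=\sum_k(\int\phi_k)\phi_k$. Thus $\|f\|^2=\sum_k2/\lambda_k\le4n^2e^{n\Delta}$, and $f(0)=2$ because $n$ is odd. By definition $\langle f,Jv\rangle=v(0)$, and then (14) gives $\langle Jf,v\rangle=v(0)$. So $Jf=J^Tf$ and $\langle f,Jf\rangle=2$.

*The vector $w$.* Clearly $\langle f,w\rangle=n$, and $\|w\|^2=\sum_{j,k}\lambda_j\lambda_k/(\lambda_j+\lambda_k)\le n/4$. Comparing a sum with an integral,
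$$\langle w,Sw\rangle=2\sum_{j,k}\frac{\lambda_j\lambda_k}{(\lambda_j+\lambda_k)^2}\le2n\sum_{j\in\mathbb Z}\frac1{4\cosh^2(j\Delta/2)}\le2n\Big(\frac14+\frac1\Delta\Big).$$
∎

### Proof of Lemma 4.9

*Step 1: one more coordinate.* The skew part of $J$ annihilates $f$. We enlarge the space so that it also annihilates the test direction. Put $b=2n^{3/2}$, $c=2n^2/\epsilon$ and $\Lambda=c^2/\epsilon$, so that $|w|/c\le\epsilon/(2b)$. On $\mathbb R^n\oplus\mathbb R$ define
$$\Pi(v,z)=v-zw/c,\qquad\hat J=\Pi^TJ\Pi+(0\oplus\Lambda),\qquad\hat S=S\oplus\Lambda^{-1},$$
and let $u=(w,c)$ and $\hat f=(f,0)$. Write $\hat J_s\succeq0$ and $\hat J_a$ for the symmetric and skew parts of $\hat J$. Since $\Pi u=0$ and $\Pi\hat f=f$,
$$\hat J_au=\hat J_a\hat f=0,\qquad\hat f^T\hat J_s\hat f=2,\qquad\hat f^Tu=n,\qquad|u|^2_{\hat S}=w^TSw+\epsilon .$$

We have $\|\Pi\|\le2$ and $\|\hat J\|\le2\Lambda$. For $x=(v,z)$,
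$$\hat S\hat Jx=(SJv,\ z)-\Big(\frac{zSJw}c,\ \frac{w^TJ\Pi x}{c\Lambda}\Big),$$
and the last vector has norm at most $\epsilon|x|$. Hence
$$x^T\hat S\hat Jx\ge(1-\epsilon)|x|^2,\qquad\|\hat S\hat J\|\le2b.\tag{15}$$

*Step 2: discrete time.* Put $h=\alpha L\epsilon/(2\Lambda b)$, so that $\|h\hat J\|\le\alpha L\epsilon/b$. Define
$$G=\alpha\mu I+(1-\alpha\mu)h\hat J_s,\qquad O=(I-h\hat J_a)(I+h\hat J_a)^{-1}.$$
Then $\alpha\mu I\preceq G\preceq\alpha LI$. The matrix $O$ is orthogonal and fixes $u$ and $\hat f$. The hypothesis on $\kappa$ gives
$$\hat f^TG\hat f\le2h\Big(1+\frac{\Lambda b|f|^2}{\kappa\epsilon}\Big)\le2h(1+\epsilon).\tag{16}$$

Let
$$B_*=\tfrac12(I+O)(I-G)=(1-\alpha\mu)(I+h\hat J_a)^{-1}(I-h\hat J_s).$$
Put $x_k=(1-\alpha\mu)^{-k}B_*^ku$ and $\tilde x_k=(I+h\hat J_a)x_k$. Then $\tilde x_0=u$ and
$$\tilde x_k-\tilde x_{k+1}=h\hat Jx_k,\qquad\tilde x_k+\tilde x_{k+1}=2x_k-h\hat J^Tx_k .$$
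By (15), $|\tilde x_k|^2_{\hat S}-|\tilde x_{k+1}|^2_{\hat S}\ge2h(1-2\epsilon)|x_k|^2$. Summing over $k$,
$$2\sum_k|B_*^ku|^2\le\frac{w^TSw+\epsilon}{h(1-2\epsilon)}.\tag{17}$$

*Step 3: closing the cycle.* The matrix $O$ is a direct sum of plane rotations and an identity block. Round each angle to the nearest multiple of $2\pi/m$. The resulting matrix $O_m$ fixes $u$ and $\hat f$, and satisfies $O_m^m=I$ and $\|O_m-O\|\le\pi/m$.

Let $B_m=\frac12(I+O_m)(I-G)$. Then $\|B_m\|\le1-\alpha\mu$ and $\|B_m-B_*\|\le\epsilon\alpha\mu$. Apply Young's convolution inequality to
$$B_m^ku-B_*^ku=\sum_{j<k}B_m^{k-1-j}(B_m-B_*)B_*^ju .$$
This gives $\sum_k|B_m^ku|^2\le(1+\epsilon)^2\sum_k|B_*^ku|^2$.

Now give agent $i$ the precision $H_i=\alpha^{-1}O_m^iGO_m^{-i}$, which satisfies Assumption 1.1. Since $(\mathsf Ap)_i=\frac12(p_i+p_{i+1})$, induction gives $(B^k\iota u)_i=O_m^iB_m^ku$. By Lemma 4.4 and (17),
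$$u^T\Sigma_\alpha u\le\frac\alpha m\cdot\frac{(1+\epsilon)^2(w^TSw+\epsilon)}{h(1-2\epsilon)}.$$
By Cauchy–Schwarz and (16),
$$u^TH^{-1}u\ge\frac{(\hat f^Tu)^2}{\hat f^TH\hat f}\ge\frac\alpha m\cdot\frac{n^2}{2h(1+\epsilon)}.$$
Finally, $w^TSw+\epsilon\le(1+2\epsilon)n(4+\Delta)/(2\Delta)$. Therefore
$$\Phi(\Sigma_\alpha)\ge\frac{1-2\epsilon}{(1+\epsilon)^3(1+2\epsilon)}\cdot\frac{n\Delta}{4+\Delta}\ge(1-7\epsilon)\frac{n\Delta}{4+\Delta}.$$
∎

### Proof of Theorem 4.10(a)

Put $\ell=\log\kappa$ and $\epsilon=1/\ell$, and let $n$ be the least odd integer with $n\ge\ell^2$. Define $\Delta$ by
$$n\Delta=\ell-\log(32n^8\ell^5)=\ell-21\log\ell-O(1).$$
For large $\kappa$ we have $0<\Delta\le1/\ell$. Lemma 4.9 then gives $\Phi(\Sigma_\alpha)\ge\frac14\ell-\frac{21}4\log\ell-O(1)$, which implies the claim. ∎

### Proof of Theorem 4.10(b)

Let $n$ be a large integer. In this proof, $P$ denotes quantities bounded by $C_\theta n^C$, where $C$ is absolute and $C_\theta$ depends only on $\theta$. We take $m=n^{c_1}$ for a sufficiently large absolute integer $c_1$.

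*Step 1: a transport equation.* Choose smooth 1-periodic functions $w$ and $h$ whose derivatives of order at most three are bounded by $P$, as follows.

* On $[0,1]$, the function $w$ vanishes outside $[1/n,1/2]$. It satisfies $0\le w(x)\le1/(2nx)$, and equals $1/(2nx)$ on $[2/n,1/4]$.
* The function $h-1$ is nonnegative, is supported in $[-1/n,0]$ modulo 1, and has integral $n$ over a period.

The function $\phi(x,s)=w(x+s)\exp(-\int_x^{x+s}h)$ solves $\partial_s\phi=\partial_x\phi-h\phi$. Its derivatives of order at most two are bounded by $Pe^{-s}$. A point starting at $x$ has crossed the support of $h-1$ by time $x+1/n$, so
$$I_1:=\int_0^\infty\!\!\int_0^1\phi^2\,dx\,ds\le\int_0^1w(x)^2\Big(x+\frac1n+e^{-2n}\Big)dx\le\frac{3\log n}{4n^2}.$$

The function $\gamma=\int_0^\infty\phi\,ds$ is periodic and satisfies $h\gamma-\gamma'=w$. On $[0,1/2]$ we have $\gamma(x)\ge e^{-1/2}\int_x^{1/2}w$. Hence
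$$I_2:=\int_0^1h\gamma^2=\int_0^1w\gamma\ge\frac{e^{-1/2}}2\Big(\int_0^1w\Big)^2\ge\frac{\log^2(n/8)}{14n^2}.$$

*Step 2: a model in the plane.* Put $\vartheta=\theta/4$, $\sigma=(w,\sqrt{1-w^2})$, $u=(1,0)$ and $u^\perp=u-w\sigma$. Both $\sigma'$ and $u^\perp$ are orthogonal to the unit vector $\sigma$. Identify agent $i$ with the point $x=i/m$, and set
$$G_i=\vartheta(I-\sigma\sigma^T)+\frac h{2m}\sigma\sigma^T,\qquad G=\bigoplus_iG_i,\qquad B=\mathsf A(I-G).$$
Then $\frac1{2m}I\preceq G_i\preceq\vartheta I$ and $\|B\|\le1-\frac1{2m}$. Let $v_k=B^k\iota u$ and $g=\sum_kv_k$.

We compare $v_k$ with
$$p_k=\phi\Big(\cdot,\frac k{2m}\Big)\Big(\sigma+\frac{\sigma'}{2m\vartheta}\Big)+(1-\vartheta)^ku^\perp .$$
By Taylor's formula, $B$ maps the first summand to
$$\Big(\phi+\frac{\partial_x\phi-h\phi}{2m}\Big)\sigma+\frac{\phi\,\sigma'}{2m\vartheta}+O\big(Pe^{-k/(2m)}m^{-2}\big).$$
Consequently $\|p_0-v_0\|\le P/m$ and
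$$\|Bp_k-p_{k+1}\|\le Pe^{-k/(2m)}m^{-2}+P(1-\vartheta)^km^{-1}.$$
These errors sum to at most $P/m$. Since $\sum_k\|B^k\|\le2m$, we obtain $\sum_k\|v_k-p_k\|\le P$, and hence
$$\sum_k\Big\|v_k-\phi\Big(\cdot,\frac k{2m}\Big)\sigma\Big\|\le P .$$

Comparing Riemann sums with integrals now gives
$$\sum_k\|v_k\|^2\le2mI_1+P,\qquad\|g-2m\gamma\sigma\|\le P,$$
$$\langle g,Gg\rangle\ge\frac1{2m}\big\|\sqrt h\,\sigma^Tg\big\|^2\ge2mI_2-P .$$
For large $c_1$ and $n$, there is therefore an absolute $c_2>0$ with
$$\langle g,Gg\rangle\ge c_2\log n\,\sum_k\|v_k\|^2.\tag{18}$$

*Step 3: a weakly identified third parameter.* Put $a_i=g_i/\max_j|g_j|$, $\beta=\langle a,Gg\rangle$ and $\epsilon=m^{-7}$. Let $\alpha H_i$ be the matrix of the quadratic form
$$(x,z)\mapsto(x-\epsilon za_i)^TG_i(x-\epsilon za_i)+\epsilon^3z^2\qquad\text{on }\mathbb R^2\oplus\mathbb R.$$
For large $n$ its eigenvalues lie in $[\epsilon^3/3,\theta]$. So Assumption 1.1 holds whenever $\kappa\ge3m^{21}$.

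Let $\hat B$ be the operator of Lemma 4.4 for this model, and let $\hat u=(u,-\epsilon\beta)$. Define scalar functions on the agents by
$$\zeta_0\equiv-\beta,\qquad\zeta_{k+1}=\mathsf A\big(\zeta_k+a^TGv_k\big),$$
where the product is taken agent by agent.

The mean of $\zeta_k$ is $-\sum_{j\ge k}\langle a,Gv_j\rangle$, and $\|v_j\|\le(1-\frac1{2m})^j$. On mean-zero functions, $\mathsf A$ has norm $\cos(\pi/m)\le1-m^{-2}$. Hence
$$\sum_k\|\zeta_k\|\le4m^2+2m^3\le6m^3.$$
Direct substitution gives
$$\big\|\hat B(v_k,\epsilon\zeta_k)-(v_{k+1},\epsilon\zeta_{k+1})\big\|\le3\epsilon^2\|\zeta_k\| .$$
Also $\sum_k\|\hat B^k\|^2\le3\epsilon^{-3}$. By Young's inequality, the sequences $\hat B^k\iota\hat u$ and $(v_k,0)$ differ in $\ell^2$ by $O(m^3\sqrt\epsilon)=O(m^{-1/2})$. Since $\sum_k\|v_k\|^2\ge1$, Lemma 4.4 gives, for large $n$,
$$\hat u^T\Sigma_\alpha\hat u\le\frac{4\alpha}m\sum_k\|v_k\|^2 .$$

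On the other hand, $\langle a,Ga\rangle\ge1/(2m^2)\ge\epsilon$, and $a$ is proportional to $g$. Therefore
$$\hat u^TH^{-1}\hat u\ge\frac{\hat u_3^2}{H_{33}}=\frac\alpha m\cdot\frac{\beta^2}{\langle a,Ga\rangle+\epsilon}\ge\frac\alpha{2m}\langle g,Gg\rangle .$$
By (18), $\Phi(\Sigma_\alpha)\ge\frac{c_2}8\log n$. Taking the largest $n$ with $3n^{21c_1}\le\kappa$ completes the proof. ∎
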